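# On Pseudo-∇-Monotone Regularization of Smooth Pseudomonotone Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which equilibrium problems can be made strictly pseudo-∇-monotone by the choice of the regularizing term in the gap function. For a smooth equilibrium bifunction $h$ on an open convex set in $\mathbb R^n$, convex in its second argument, we prove that such a choice exists on every compact convex subset if and only if the operator $x\mapsto\nabla_yh(x,x)$ is pseudomonotone. For uniformly bounded variational inequalities on a compact convex set that obey a one-sided Jacobian bound, we give one explicit regularizer serving the whole class. On balls of any fixed dimension $n\ge2$, its condition number has the optimal exponential order. Under the same Jacobian bound, we obtain a Tikhonov method whose gap functions each have exactly one stationary point.

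## 1. Introduction

Let $U\subset\mathbb R^n$ be open and convex, and let $h:U\times U\to\mathbb R$ satisfy $h(x,x)=0$, with $h(x,\cdot)$ convex. For a nonempty compact convex set $K\subset U$, the equilibrium problem $\mathrm{EP}(K,h)$ is to

$$\text{find }x\in K\text{ such that }h(x,y)\ge0,\quad\forall y\in K.\tag{1.1}$$

Given a regularizing bifunction $l$, its solutions are the zeros in $K$ of the gap function

$$\varphi_K(x)=-\min_{y\in K}\,[h(x,y)+l(x,y)].\tag{1.2}$$

Descent methods find stationary points of $\varphi_K$, so one needs to know when these are solutions. Fukushima [1] proved this for variational inequalities with positive definite Jacobian and quadratic $l$. More general regularizers were used in [2]. For equilibrium problems, the usual hypothesis is strict ∇-monotonicity [3, 4]. The relations among such hypotheses are studied in [5] and the subject is surveyed in [6]. A recent variable-metric descent method assumes strong monotonicity [7].

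To treat penalized bilevel problems, Dinh and Muu [8] introduced the weaker notion of strict pseudo-∇-monotonicity and showed that it suffices to impose it on $h+l$. They also observed that a pseudomonotone bifunction need not be pseudo-∇-monotone. However, $l$ is ours to choose. This raises a question which, to our knowledge, has not been considered: *for which $h$ is there an $l$ making $h+l$ strictly pseudo-∇-monotone?*

We answer it for smooth $h$ in Theorem 3.1. Such an $l$ exists on every compact convex subset of $U$ exactly when $F(x)=\nabla_yh(x,x)$ is pseudomonotone on $U$. No assumption is made on the zeros of $F$. In particular, every smooth pseudomonotone problem on $U$ has, on each such subset, a gap function (1.2) whose stationary points are solutions. Next, under a one-sided Jacobian bound, we give an explicit regularizer for variational inequalities and show that its asymmetry and exponential conditioning are unavoidable if it is to serve the whole class. Finally, under the same bound, we modify the Tikhonov term so that the method of [8] applies for all penalty parameters in $(0,1]$. We make no claim of efficiency; polynomial-time algorithms of a different kind are given in [9].

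## 2. Gap Function and a Necessary Condition

Throughout, $h$ is as above and is *smooth*, meaning that $h$ and $\nabla_yh$ are continuously differentiable. We call $F(x)=\nabla_yh(x,x)$ its *diagonal operator*. By convexity, $x$ solves $\mathrm{EP}(K,h)$ if and only if $\langle F(x),y-x\rangle\ge0$ for all $y\in K$. We write $h_F(x,y)=\langle F(x),y-x\rangle$, and $\|\cdot\|_C$ for the supremum norm on $C$. A *convex body* is a compact convex set with nonempty interior.

**Definition 2.1.** A *regularizer* on a convex set $C$ is a nonnegative $C^1$ function $l$ on $V\times V$, where $V\supset C$ is open and convex, such that $l(x,x)=0$, $\nabla_yl(x,x)=0$, and $l(x,\cdot)$ is strongly convex with a modulus independent of $x$.

**Definition 2.2.**

(a) $F$ is *pseudomonotone* on $C$ if $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$ for $x,y\in C$.

(b) A differentiable bifunction $H$ is *strictly pseudo-∇-monotone* on $C$ if, for distinct $x,y\in C$,

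$$\langle\nabla_yH(x,y),y-x\rangle\le0\ \Longrightarrow\ \langle\nabla_xH(x,y),y-x\rangle>0.\tag{2.1}$$

Condition (2.1) is the contrapositive of [8, Definition 3.3(d)].

Let $H=h+l$, and let $y_K(x)$ be the minimizer in (1.2). We use the following facts from [3] and [8, Proposition 3.2]. The function $\varphi_K$ is $C^1$ and nonnegative on $K$, and $\nabla\varphi_K(x)=-\nabla_xH(x,y_K(x))$. A point $x\in K$ is a solution if and only if $\varphi_K(x)=0$, or equivalently $y_K(x)=x$. We call $x\in K$ *stationary* if $\langle\nabla\varphi_K(x),y-x\rangle\ge0$ for all $y\in K$.

**Proposition 2.3.** *Let $l$ be a regularizer on a compact convex set $C\subset U$. Each of the following statements implies the next.*

(i) *$h+l$ is strictly pseudo-∇-monotone on $C$.*

(ii) *For every nonempty closed convex $K\subset C$, every stationary point of $\varphi_K$ solves $\mathrm{EP}(K,h)$.*

(iii) *$F$ is pseudomonotone on $C$.*

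*Proof.* The first implication is [8, Theorem 3.8]. If $y_K(x)\ne x$, optimality gives the premise of (2.1) at $y=y_K(x)$, so $\langle\nabla\varphi_K(x),y_K(x)-x\rangle<0$.

If (iii) fails, there are $p,q\in C$ with $\langle F(p),q-p\rangle\ge0>\langle F(q),q-p\rangle$. On $K=[p,q]$ both endpoints are solutions, while the points close to $q$ and different from it are not. Hence $\varphi_K$ attains a positive maximum in the relative interior of $K$. That point is stationary, contradicting (ii). ∎

*Remark 2.4.* Ordinary ∇-monotonicity, that is, $\langle\nabla_xH+\nabla_yH,y-x\rangle\ge0$, forces $F$ to be monotone, whatever $l$ is. Indeed, it makes $s\mapsto H(x+sd,x+sd+td)$ nondecreasing for $t>0$. Divide by $t$ and let $t\downarrow0$.

The next example shows that the customary regularizers do not yield a converse of Proposition 2.3, and that compactness matters.

*Example 2.5.* The operator $F(x)=xe^{-x^2}$ is pseudomonotone on $\mathbb R$. Let $H=h_F+l$.

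(i) No regularizer depending only on $y-x$ gives (2.1) on $[-2,2]$. Put $\pi(r)=-\partial_yH(2,2-r)$. Then $\pi(0)=-2e^{-4}$ and $\pi$ is increasing. Since $F'(2)=-7e^{-4}$, condition (2.1) requires $-\pi(r)>7e^{-4}r$ whenever $\pi(r)\le0$. This fails at a zero of $\pi$ in $(0,1]$, or at $r=1$ if there is none.

(ii) On $C=\mathbb R$ no regularizer works, although $h_F$ is coercive. Indeed, $l\ge\mu(y-x)^2$ for some $\mu>0$, so $0<\varphi_{\mathbb R}\le F^2/(4\mu)$ away from $0$. Thus $\varphi_{\mathbb R}$ has a maximum point, which is not a solution.

## 3. Existence of a Regularizer

**Theorem 3.1.** *For a smooth equilibrium bifunction $h$ on $U$, convex in its second argument, the following are equivalent.*

(a) *The diagonal operator $F$ is pseudomonotone on $U$.*

(b) *Every nonempty compact convex $C\subset U$ has a regularizer $l$ such that $h+l$ is strictly pseudo-∇-monotone on $C$.*

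(c) *Every such $C$ has a regularizer $l$ such that, for all nonempty closed convex $K\subset C$, the stationary points of $\varphi_K$ solve $\mathrm{EP}(K,h)$.*

*In particular, (b) and (c) hold if $h$ is pseudomonotone, that is, if $h(x,y)\ge0$ implies $h(y,x)\le0$.*

The last assertion follows from $h\ge h_F$, and Proposition 2.3 gives (b) ⇒ (c) ⇒ (a). To prove (a) ⇒ (b), we surround $F$ by a chain of nondegenerate operators and take a smoothed maximum of their linearizations.

Assume (a) until the end of the section. We need three standard facts (see [10, 11]).

- If $\langle F(x),v\rangle=0$, then $\langle DF(x)v,v\rangle\ge0$.
- The variational inequality for $F$ on a nonempty compact convex set has a nonempty convex solution set.
- The zeros of $F$ are the points $z\in U$ with $\langle F(y),y-z\rangle\ge0$ for all $y\in U$. Hence they form a convex set.

**Definition 3.2.** An operator $G$ on a convex body is *$\Lambda$-firm* if it is $\Lambda$-Lipschitz and

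$$\langle DG(x)u,u\rangle\ge\Lambda^{-1}-\Lambda|\langle G(x),u\rangle|\tag{3.1}$$

for almost every $x$ and all unit vectors $u$. A *firm path* is a family of operators indexed by an interval, continuous in the supremum norm, whose members are $\Lambda$-firm with a common $\Lambda$ on each compact subinterval.

By the product rule, firmness is preserved under multiplication by a positive Lipschitz function. For $\kappa>0$ and $p\in\mathbb R^n$, put $w_p(x)=e^{\kappa^2\|x-p\|^2/2}(x-p)$. Then

$$\langle Dw_p(x)d,d\rangle=e^{\kappa^2\|x-p\|^2/2}\big(\|d\|^2+\kappa^2\langle x-p,d\rangle^2\big)\ge\max\{\|d\|^2,\ 2\kappa\|d\|\,|\langle w_p(x),d\rangle|\}.\tag{3.2}$$

**Lemma 3.3.** *Let $C\subset U$ be a convex body. There is a firm path $(G_\rho)_{0<\rho\le\rho_0}$ on $C$ with the following properties.*

(i) *$\|G_\rho-F\|_C\to0$ as $\rho\to0$.*

(ii) *Let $x_0\in C$, $\|u_0\|=1$ and $\epsilon>0$. For all sufficiently small $\rho$, a firm path staying within $\epsilon$ of $F$ leads from $G_\rho$ to an operator $G$ with $\langle G(x_0)-F(x_0),u_0\rangle>0$.*

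*Proof.* Choose a convex body $D\subset U$ with $C\subset\operatorname{int}D$. After a homothety, we may assume $\|x\|\le1$ on $D$. Choose $\rho_0\le1$ with $D'=D+\bar B(0,5\rho_0)\subset U$. Let $Z$ be the compact convex set of zeros of $F$ in $D'$. Put $\delta(x)=\operatorname{dist}(x,Z)$, with $\delta=\infty$ if $Z$ is empty. If $Z\ne\emptyset$, put $\xi=\nabla\delta$ off $Z$.

*Step 1: solutions on small balls.* Let $\operatorname{dist}(x,D)<\rho_0$ and $0<\sigma<\min\{\delta(x),4\rho_0\}$. Write $\hat F=F/\|F\|$. The solutions of the variational inequality on $\bar B(x,\sigma)$ are exactly the points $y$ with

$$y+\sigma\hat F(y)=x.\tag{3.3}$$

They form a nonempty convex subset of a sphere, so there is exactly one.

The range of $D\hat F(y)$ is orthogonal to $\hat F(y)$, and $\langle D\hat F(y)v,v\rangle\ge0$ for $v\perp\hat F(y)$. Hence $I+\sigma D\hat F(y)$ is injective. By the implicit function theorem, $\nu(x,\sigma):=\hat F(y)$ is $C^1$.

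Differentiate (3.3) in the direction $(\dot x,\dot\sigma)=(u,\langle\nu,u\rangle)$. Then $\dot y=u-\langle\nu,u\rangle\nu-\sigma\dot\nu$ is orthogonal to $\nu$. Therefore $\langle\dot\nu,u\rangle=\langle\dot\nu,\dot y\rangle+\sigma\|\dot\nu\|^2\ge0$, that is,

$$\langle D_x\nu\,u,u\rangle+\langle\nu,u\rangle\langle\partial_\sigma\nu,u\rangle\ge0.\tag{3.4}$$

If $Z\ne\emptyset$ and $z$ is the projection of $x$ onto $Z$, then $\langle\nu,y-z\rangle\ge0$. This gives $\langle\nu,\xi\rangle\ge\sigma/\delta$, whence

$$\|\nu-\xi\|^2\le2(\delta-\sigma)/\delta.\tag{3.5}$$

*Step 2: a firm field of directions.* Put $\sigma_0(x)=\rho(2-\|x\|^2)$, which lies in $[\rho,2\rho]$ on $D$.

If $Z=\emptyset$, let $P_\rho(x)=\nu(x,\sigma_0(x))+2\rho x$. Since $\langle\nabla\sigma_0,u\rangle=\langle\nu,u\rangle-\langle P_\rho,u\rangle$, inequality (3.4) gives, for unit $u$,

$$\langle DP_\rho u,u\rangle\ge2\rho-\|\partial_\sigma\nu\|\,|\langle P_\rho,u\rangle|.$$

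If $Z\ne\emptyset$, we pass from this field to a gradient field near $Z$. Let $\tilde\delta=\delta$ where $\delta\ge\rho$, and $\tilde\delta=(\delta^2+\rho^2)/(2\rho)$ elsewhere. The function $W=\tilde\delta-\sigma_0$ has a Lipschitz gradient, and $\nabla^2W\succeq2\rho I$ almost everywhere. Put $t_0=\rho e^{-4/\rho^2}$ and

$$\alpha(t)=0\quad(t\le t_0),\qquad\alpha(t)=\tfrac{\rho^2}{4}\log(t/t_0)\quad(t_0\le t\le\rho),\qquad\alpha(t)=1\quad(t\ge\rho).$$

Choose $\eta\in(0,1]$, continuously in $\rho$, such that $4\eta\|\partial_\sigma\nu\|\le\rho$ on the compact set

$$\{(x,\sigma):x\in D,\ \rho\le\sigma\le\min\{3\rho,\delta(x)-t_0\}\}.\tag{3.6}$$

This is possible because $\partial_\sigma\nu$ is bounded there, locally uniformly in $\rho$.

Let $T$ be the inverse of $t\mapsto\rho+\int_\rho^t\max\{\alpha,\eta\}$. Then $T(s)\le s$, with equality for $s\ge\rho$, and $T'=1/\max\{\alpha\circ T,\eta\}$. With $t=T(W(x))$, define

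$$P_\rho(x)=\nabla W(x)+\alpha(t)\big[\nu(x,\delta(x)-t)-\xi(x)\big],\tag{3.7}$$

where the last term is zero for $t\le t_0$.

When $t\ge t_0$ we have $W\ge t>0$, so $\delta>\rho$ and $W=\delta-\sigma_0$. Thus $\sigma:=\delta-t=\sigma_0+W-t$ lies in $[\rho,3\rho]$, and $(x,\sigma)$ belongs to the set (3.6). Consequently $P_\rho$ is well defined, continuous in $(\rho,x)$, and Lipschitz in $x$ locally uniformly in $\rho$.

We check (3.1). The level sets of $W$ are null sets, so the two corners of $\alpha$ may be ignored. Where $t<t_0$, we have $P_\rho=\nabla W$ and there is nothing to prove. Where $t>t_0$, we have $P_\rho=(1-\alpha)\xi+\alpha\nu+2\rho x$. Let dots denote derivatives along a unit vector $u$, and put $a=\langle\nu-\xi,u\rangle$ and $b=\langle P_\rho,u\rangle$. Then

$$\dot t=T'(b-\alpha a),\qquad\dot\sigma=\langle\nu,u\rangle-(1-\alpha T')a-T'b.$$

Using (3.4), and $\langle\dot\xi,u\rangle\ge0$ by convexity of $\delta$, we get

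$$\langle\dot P_\rho,u\rangle\ge2\rho-\alpha(1-\alpha T')\,a\,\langle\partial_\sigma\nu,u\rangle-\alpha T'\alpha'a^2-\big(\|\partial_\sigma\nu\|+2\alpha'T'\big)|b|.$$

Here $0\le\alpha T'\le1$, $\alpha(1-\alpha T')\le\eta$ and $|a|\le2$. So the second term has absolute value at most $\rho/2$. By (3.5), $a^2\le2t/\rho$, while $t\alpha'\le\rho^2/4$. So the third term also has absolute value at most $\rho/2$. The coefficient of $|b|$ is bounded locally uniformly in $\rho$. Hence, in both cases, $(P_\rho)$ is a firm path on $D$.

*Step 3: proof of (i).* Put $G_\rho=(\|F\|+\rho)P_\rho$. Always $\|P_\rho\|\le3$. On a compact subset of $D$ free of zeros of $F$, for small $\rho$ we have $P_\rho(x)=\hat F(y)+2\rho x$ with $\|y-x\|\le2\rho$. These two facts give $\|G_\rho-F\|_D\to0$.

*Step 4: proof of (ii).* Suppose $F(x_0)\ne0$. Let $A_s=I+sF(x_0)u_0^T$ and

$$G^s(x)=A_s^TG_\rho\big(x_0+A_s(x-x_0)\big),\qquad0\le s\le s_0.$$

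For small $s_0$ this is a firm path on $C$. If we fix $s_0$ small enough and then take $\rho$ small, it stays within $\epsilon$ of $F$. Moreover, $\langle G^{s_0}(x_0)-F(x_0),u_0\rangle\to s_0\|F(x_0)\|^2$ as $\rho\to0$.

Suppose $F(x_0)=0$, so that $W(x_0)\le-\rho/2$. Put

$$Q(x)=\rho\big(\|x-x_0+u_0\|^2/100-1/3\big),\qquad\tilde W=Q+\chi(W-Q),$$

where $\chi$ is convex, $C^2$, and equal to $\max\{s,0\}$ for $|s|\ge\rho/10$. The function $\tilde W$ is strongly convex and has a Lipschitz gradient of norm at most $3$ on $D$. Since $-\rho/3\le Q\le-\rho/5$ on $D$, it equals $W$ on $\{W\ge-\rho/10\}$ and equals $Q$ near $x_0$. Consider

$$G^s=(\|F\|+\rho)\big[P_\rho+s(\nabla\tilde W-\nabla W)\big],\qquad0\le s\le1.$$

On $\{W<0\}$ the bracket is the gradient of $(1-s)W+s\tilde W$, and elsewhere it is $P_\rho$. So the path is firm. It differs from $G_\rho$ only where $\delta<2\rho$, and hence by $O(\rho)$. Finally, $G^1(x_0)=\rho^2u_0/50$. ∎

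**Lemma 3.4.** *Let $C\subset U$ be a convex body. There are $C^1$ operators $E_0,E_1,\dots$ defined near $C$, a partition of the indices into consecutive finite blocks $I_0,I_1,\dots$, and numbers $c_m>0$ and $1\le\Lambda_0\le\Lambda_1\le\cdots$ such that, for all $x\in C$ and unit $u$:*

(i) *for $k\in I_m$, the operator $E_k$ is $\Lambda_m$-firm and $\|E_{k+1}-E_k\|_C\le1/(8\Lambda_{m+1}^2)$;*

(ii) *$\max_{k\in I_m}\langle E_k(x)-F(x),u\rangle\ge2c_m$, while $\|E_k-F\|_C\le c_m$ for all $k$ in later blocks;*

(iii) *$\max_{k\in I_0}\langle E_k(x),u\rangle\ge c_0$.*

*In particular, $c_{m+1}\le c_m/2$ and $E_k\to F$ uniformly on $C$.*

*Proof.* Apply Lemma 3.3 on a convex body $C'\subset U$ with $C\subset\operatorname{int}C'$. We build a firm path $(\Gamma_s)_{s\ge0}$ on $C'$ such that

$$\max_{m\le s\le m+1}\langle\Gamma_s(x)-F(x),u\rangle\ge3c_m,\qquad\max_{0\le s\le1}\langle\Gamma_s(x),u\rangle\ge3c_0,\tag{3.8}$$

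and $\|\Gamma_s-F\|_{C'}\le c_m/2$ for $s\ge m+1$.

For stage $0$, let $G_{\rho_0}$ be $\kappa$-firm. Given $(x_0,u_0)$, take $p=x_0-u_0$. By (3.2), the operators $G_{\rho_0}+sw_p$, $s\ge0$, satisfy (3.1) with $\Lambda=\kappa$, so they form a firm path. For large $s$, the value at $x_0$ paired with $u_0$ exceeds $\max\{0,\langle F(x_0),u_0\rangle\}$. This is an open condition on $(x_0,u_0)$. By compactness, finitely many such excursions, each traversed out and back, give (3.8) for $m=0$ with some $c_0>0$.

At the end of stage $m-1$, follow $(G_\rho)$ until its remaining part lies within $c_{m-1}/2$ of $F$. At stage $m\ge1$, use the excursions of Lemma 3.3(ii) with $\epsilon=c_{m-1}/2$. Again finitely many give (3.8) with some $c_m>0$. Each stage is parametrized by a unit interval.

Choose $\Lambda_m$ so that $\Gamma_s$ is $(\Lambda_m/2)$-firm for $s\le m+1$. Mollifying a $(\Lambda/2)$-firm operator at a radius at most $2/\Lambda^3$ gives a $\Lambda$-firm one, as one sees by averaging (3.1). Now sample each interval $[m,m+1)$ at finitely many points, starting with $m$, and mollify the samples. With sufficiently fine sampling and sufficiently small radii, we obtain (i)–(iii). ∎

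*Proof of Theorem 3.1, (a) ⇒ (b).* Enlarging $C$, it suffices to treat a convex body and to construct $l$ on its interior. Take the data of Lemma 3.4. We write $y-x=d=ru$ with $r>0$ and $\|u\|=1$.

*Step 1: choice of constants.* Put $h_0(x,y)=h(x,y)+\|y-x\|^2$. There is a nondecreasing function $\omega$, with $\omega(r)\to0$ as $r\to0$, such that on $C\times C$

$$0\le q:=\langle\nabla_yh_0-F(x),u\rangle\le\omega(r),\qquad\langle\nabla_xh_0+\nabla_yh_0,u\rangle\ge r\big[\langle DF(x)u,u\rangle-\omega(r)\big].\tag{3.9}$$

The first estimate follows from convexity and continuity. For the second, differentiate $h(x,x+d)=\int_0^1\langle\nabla_yh(x,x+td),d\rangle\,dt$ in $x$ with $d$ fixed.

Choose a decreasing sequence $r_m>0$ with

$$r_m\Lambda_{m+1}\le2^{-m},\qquad\omega(r_m)\le1/(8\Lambda_{m+1}^2).\tag{3.10}$$

Let $N=\sup_k\|E_k-F\|_C$. Choose recursively $\tau_k>0$ with $\tau_{k+1}\le\tau_k/4$ and

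$$2\tau_j\le c_mr_{m+1},\qquad2N\tau_i\le c_{m+1}\tau_j\qquad(j\in I_m,\ i\in I_{m+1}).\tag{3.11}$$

*Step 2: definition of $l$.* Writing $s_+=\max\{s,0\}$, set

$$\Sigma(x,d,\lambda)=\sum_k\left(\frac{\langle E_k(x)-F(x),d\rangle-\lambda}{\tau_k}-1\right)_+^2.\tag{3.12}$$

For $\lambda>0$ the sum is locally finite, because $E_k\to F$. It vanishes for large $\lambda$, and $\partial_\lambda\Sigma<0$ wherever $\Sigma>0$. If $d\ne0$, then Lemma 3.4(ii) and (3.11) give a $k$ with $\langle E_k(x)-F(x),d\rangle>2\tau_k$. So $\Sigma>1$ for small $\lambda$.

Thus $\Sigma(x,d,\lambda)=1$ has a unique root $\lambda=L(x,d)>0$, and $L$ is $C^1$ for $d\ne0$. Put $L(x,0)=0$. The epigraph of $L(x,\cdot)$ is the convex set $\{(d,\lambda):\lambda\ge0,\ \Sigma\le1\}$, so $L(x,\cdot)$ is convex. Define

$$l(x,y)=\|y-x\|^2+L(x,y-x).$$

Fix $(x,d)$ with $d\ne0$, and write $\beta_k=\langle E_k(x)-F(x),u\rangle$. Call $k$ *active* if $r\beta_k>L+\tau_k$. Implicit differentiation gives

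$$\nabla_dL=\sum_k\theta_k(E_k-F),\qquad\nabla_xL=\sum_k\theta_k(DE_k-DF)^Td,\tag{3.13}$$

where the $\theta_k$ are convex weights supported on the active indices. Every term of (3.12) is at most $1$, so $r\beta_i\le L+2\tau_i$ for all $i$. Hence

$$r(\beta_i-\beta_k)<2\tau_i-\tau_k\qquad\text{for every }i\text{ and every active }k.\tag{3.14}$$

*Step 3: the active indices.* Let $j\in I_m$ be the smallest active index, and put $\Lambda=\Lambda_{m+1}$. Since $r\beta_j>\tau_j$, we have $r>\tau_j/N$. We prove three claims.

(A) *All active indices lie in $I_m\cup I_{m+1}$.* Suppose an index $k$ in a later block is active. Choose $i\in I_{m+1}$ with $\beta_i\ge2c_{m+1}$. As $\beta_k\le c_{m+1}$, (3.14) and (3.11) give $r<2\tau_i/c_{m+1}\le\tau_j/N$, a contradiction.

(B) *We have $r\le r_m$ if $m\ge1$, and also if $m=0$ and $\langle E_k(x),u\rangle\le0$ for some active $k$.* In the first case, some $i\in I_{m-1}$ has $\beta_i-\beta_j\ge c_{m-1}$. In the second, some $i\in I_0$ has $\beta_i-\beta_k\ge c_0$. In both cases, apply (3.14) and (3.11).

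(C) *The active $\beta_k$ lie in an interval of length $1/(2\Lambda^2)$.* For active $k>j$, three applications of (3.14) give

$$0<r(\beta_j-\beta_k)<2\tau_j,\qquad r(\beta_j-\beta_{j+1})>\tau_j-2\tau_{j+1}\ge\tau_j/2.$$

Hence $0<\beta_j-\beta_k<4\|E_j-E_{j+1}\|_C\le1/(2\Lambda^2)$.

As $r\to0$, the inequality $r>\tau_j/N$ forces $m\to\infty$, uniformly in $x$ and $u$. By (A), (B), (3.10) and (3.13), for $m\ge1$,

$$0\le L\le c_{m-1}r,\qquad\|\nabla_dL\|\le c_{m-1},\qquad\|\nabla_xL\|\le2^{-m}+r\|DF\|_C.$$

So $L$ is $C^1$ also at $d=0$, with zero gradient there. Therefore $l$ is a regularizer.

*Step 4: verification of (2.1).* Let $H=h+l$, and suppose $\pi:=\langle\nabla_yH(x,y),u\rangle\le0$. By (3.13),

$$\pi=q+\sum_k\theta_k\langle E_k(x),u\rangle.$$

Since $q\ge0$, some active $k$ has $\langle E_k(x),u\rangle\le0$. So $r\le r_m$ by (B). By (C) and (3.9), every active $k$ satisfies

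$$|\langle E_k(x),u\rangle|\le|\pi|+\omega(r)+1/(2\Lambda^2).$$

By (A), every active $E_k$ is $\Lambda$-firm. Combining (3.9), (3.13), (3.1) and (3.10), we obtain

$$\langle\nabla_xH+\nabla_yH,u\rangle\ge r\Big[\sum_k\theta_k\langle DE_k(x)u,u\rangle-\omega(r)\Big]\ge r\Big[\frac1{4\Lambda}-\Lambda|\pi|\Big].$$

As $r\Lambda\le1$, it follows that

$$\langle\nabla_xH,u\rangle\ge\frac r{4\Lambda}+(1-r\Lambda)|\pi|>0.\qquad∎$$

The rapidly decreasing levels $\tau_k$ play the role of the reparametrization in Fenchel's construction of convex functions with prescribed level sets [12].

## 4. An Explicit Regularizer

Let $C\subset\bar B(0,R)$ be nonempty, compact and convex, and let $\kappa,M,R>0$. Denote by $\mathcal F(\kappa,M)$ the class of operators $F$, of class $C^1$ near $C$, such that $\|F\|_C\le M$ and

$$\langle DF(x)d,d\rangle\ge-\kappa\|d\|\,|\langle F(x),d\rangle|,\qquad\forall x\in C,\ d\in\mathbb R^n.\tag{4.1}$$

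*Remark 4.1.* Let $F$ be $C^1$ and pseudomonotone on a convex body $C$. At a point with $F(x)\ne0$, split $d$ into its components parallel and orthogonal to $F(x)$. This gives (4.1) at $x$ with $\kappa=2\|DF(x)\|/\|F(x)\|$, first in the interior and then on the boundary by continuity. So (4.1) holds for some $\kappa$ whenever $DF$ is positive definite at each zero of $F$ in $C$, and in particular when there are no zeros.

Let $\mathcal P$ consist of the $2n$ points $\pm2\sqrt nR\,e_i$, where the $e_i$ are the coordinate vectors. With $w_p$ as in (3.2), define

$$l(x,y)=\frac{\kappa M}{2R^2}\Big[\sum_{p\in\mathcal P}\langle w_p(x),y-x\rangle_+^2+\frac{R^2}2\|y-x\|^2\Big].\tag{4.2}$$

For $h=h_F$ and polyhedral $K$, evaluating (1.2) is then a convex quadratic program.

**Theorem 4.2.** *The regularizer (4.2) makes $h_F+l$ strictly pseudo-∇-monotone on $C$ for every $F\in\mathcal F(\kappa,M)$. Moreover, there are $\mu_1,\mu_2>0$ with*

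$$\mu_1\|y-x\|^2\le l(x,y)\le\mu_2\|y-x\|^2,\qquad\forall x,y\in C,\tag{4.3}$$

*and $\mu_2/\mu_1\le13n^2\exp(9n\kappa^2R^2)$.*

*Proof.* Let $d=y-x\ne0$, and let $S$ be the sum in (4.2). Some $p\in\mathcal P$ has $-\langle p,d\rangle\ge2R\|d\|$, and every $p$ has $\|x-p\|\le3\sqrt nR$. Hence

$$R^2\|d\|^2\le S\le18n^2R^2e^{9n\kappa^2R^2}\|d\|^2,$$

which gives the last assertion. By homogeneity and (3.2),

$$\langle\nabla_yl,d\rangle=2l\ge\kappa M\|d\|^2,\qquad\langle\nabla_xl+\nabla_yl,d\rangle\ge2\kappa\|d\|\frac{\kappa M}{R^2}S\ge\frac83\kappa\|d\|\,l.$$

Put $H=h_F+l$ and suppose $\pi:=\langle\nabla_yH,d\rangle=\langle F(x),d\rangle+2l\le0$. Then $2l\le M\|d\|$, so $\kappa\|d\|\le1$. Also $|\langle F(x),d\rangle|=2l+|\pi|$. By (4.1),

$$\langle\nabla_xH,d\rangle\ge|\pi|-\kappa\|d\|(2l+|\pi|)+\tfrac83\kappa\|d\|\,l\ge\tfrac23\kappa\|d\|\,l>0.\qquad∎$$

The next theorem shows that the asymmetry of (4.2) and the order $\kappa^2R^2$ of the exponent are both forced. The walk in its proof is modelled on the game for curvature flow studied in [13].

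**Theorem 4.3.** *Let $C=\bar B(0,R)$. Suppose that a regularizer $l$ makes $h_F+l$ strictly pseudo-∇-monotone on $C$ for every $F\in\mathcal F(\kappa,M)$. Then $L(x,d)=l(x,x+d)$ is not an even function of $d$. If $n\ge2$ and (4.3) holds, then*

$$\mu_2/\mu_1\ge\exp(\kappa^2R^2/6-3).$$

*Proof.* Fix $R'<R$. Let $\|x\|\le R'$ and $d=ru$, with $\|u\|=1$ and $0<r\le r_0$. If $r_0$ is small enough, then $x+d\in C$ and

$$0<c:=\langle\nabla_dL(x,d),u\rangle\le Me^{-2\kappa R}.$$

The operator $F(z)=-ce^{\kappa\langle z-x,u\rangle}u$ belongs to $\mathcal F(\kappa,M)$. For this $F$, the premise of (2.1) holds with equality at $(x,x+d)$. Therefore

$$\langle\nabla_xL(x,d),u\rangle>\kappa\langle\nabla_dL(x,d),d\rangle>0.\tag{4.4}$$

Applying (4.4) to $d$ and $-d$ shows that $L$ is not even in $d$. It also shows that $s\mapsto L(x+su,e^{-\kappa s}d)$ increases while $\|x+su\|\le R'$.

Let $n\ge2$ and work in a plane through the origin. Put $a=2/\kappa$. We may assume $a<R$, since otherwise the bound is trivial. Let $m$ be the largest integer with $(1+3m)a^2<R^2$, and take $R'=a\sqrt{1+3m}$.

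Start from a unit vector $u_0$ and $x_0=au_0$. Given $x_k$ and a unit vector $u_k$ with $\langle x_k,u_k\rangle=a$, put $x_{k+1}=x_k+au_k$. Then

$$\|x_{k+1}\|^2=\|x_k\|^2+3a^2,\qquad\langle x_{k+1},u_k/2\rangle=a.$$

So $u_k/2$ lies on the chord of the unit disc cut out by $\langle x_{k+1},\cdot\rangle=a$. Put $r_{k+1}=2e^{-2}r_k$. By convexity, one endpoint $u_{k+1}$ of this chord satisfies

$$L(x_{k+1},r_{k+1}u_{k+1})\ge L(x_{k+1},e^{-2}r_ku_k)\ge L(x_k,r_ku_k).$$

After $m$ steps, $\mu_1r_0^2\le\mu_2r_m^2\le\mu_2e^{-2m}r_0^2$. It remains to note that $m\ge\kappa^2R^2/12-4/3$. ∎

## 5. Application to Tikhonov Regularization

Let $g$ be a smooth equilibrium bifunction, convex in its second argument, with diagonal operator $F$. Let $C$ be as in Section 4, and let $x^g\in C$. The Tikhonov method of [8, 14] seeks the solution of $\mathrm{EP}(C,g)$ nearest to $x^g$ by adding $\epsilon\langle x-x^g,y-x\rangle$ to $g$. Proposition 2.3 shows that the hypothesis of [8, Theorem 3.8] can then fail for every regularizer.

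*Example 5.1.* Let $C=[-3,3]^2$, $x^g=0$ and $g=h_F$, where $F(x)=(e^{x_2},0)$. This operator is pseudomonotone and satisfies (4.1) with $\kappa=1$. At $x=(0,2)$, the vector $v=(-2\epsilon,e^2)$ is orthogonal to $F(x)+\epsilon x$, while

$$\langle(DF(x)+\epsilon I)v,v\rangle=\epsilon(4\epsilon^2-e^4)<0\qquad(0<\epsilon\le1).$$

So $F+\epsilon I$ is not pseudomonotone on $C$. No regularizer makes any of these penalized bifunctions strictly pseudo-∇-monotone.

The obstruction disappears if the penalty is weighted. Put

$$w(x)=e^{\kappa^2\|x-x^g\|^2/2}(x-x^g),\qquad f(x,y)=\langle w(x),y-x\rangle.$$

By (3.2), $f$ is strongly monotone. Since $w(x)$ is a positive multiple of $x-x^g$, the bilevel problem with upper bifunction $f$ still selects the nearest solution.

**Theorem 5.2.** *Suppose that $F$ satisfies (4.1) on $C$. Let $l$ be given by (4.2) with $M\ge\|F\|_C+\|w\|_C$. For each $\epsilon\in(0,1]$, the function*

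$$\varphi_\epsilon(x)=-\min_{y\in C}\big[\langle F(x)+\epsilon w(x),y-x\rangle+l(x,y)\big]$$

*has exactly one stationary point $x_\epsilon$ on $C$. This point is the unique solution of $\mathrm{EP}(C,g+\epsilon f)$. As $\epsilon\to0$, it converges to the solution of $\mathrm{EP}(C,g)$ nearest to $x^g$.*

*Proof.* Put $F_\epsilon=F+\epsilon w$, the diagonal operator of $g+\epsilon f$. Averaging the two bounds in (3.2) and using (4.1), we get, for unit $u$,

$$\langle DF_\epsilon u,u\rangle\ge\epsilon/2-\kappa|\langle F,u\rangle|+\kappa\epsilon|\langle w,u\rangle|\ge\epsilon/2-\kappa|\langle F_\epsilon,u\rangle|.\tag{5.1}$$

Thus $F_\epsilon\in\mathcal F(\kappa,M)$. By Theorem 4.2 and Proposition 2.3, the stationary points of $\varphi_\epsilon$ are exactly the solutions of $\mathrm{EP}(C,g+\epsilon f)$. Solutions exist because $C$ is compact and convex.

Suppose $x$ and $x+ru$ are both solutions, with $r>0$ and $\|u\|=1$. Then $s\mapsto\langle F_\epsilon(x+su),u\rangle$ is nonnegative at $0$ and nonpositive at $r$. This is impossible, since by (5.1) its derivative is positive at every zero.

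Theorem 4.2 and Proposition 2.3 also show that $F$ is pseudomonotone on $C$. So the solution set $S_g$ of $\mathrm{EP}(C,g)$ is nonempty, compact and convex. For $z\in S_g$ we have $\langle F(x_\epsilon),z-x_\epsilon\rangle\le0$, and therefore $\langle x_\epsilon-x^g,z-x_\epsilon\rangle\ge0$. Hence $\|x_\epsilon-x^g\|\le\|z-x^g\|$. By continuity, every cluster point of $x_\epsilon$ as $\epsilon\to0$ lies in $S_g$. It is thus the projection of $x^g$ onto $S_g$. ∎

## 6. Conclusion

For smooth bifunctions on an open convex set, strict pseudo-∇-monotonicity can be achieved on all compact convex subsets by the choice of a regularizer exactly when the diagonal operator is pseudomonotone. Under the Jacobian bound (4.1), one explicit regularizer serves all variational inequalities with a given norm bound, as well as all their exponentially weighted Tikhonov problems with parameter at most one.

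Two limitations remain. The regularizer of Theorem 3.1 depends on $h$ and is obtained by compactness arguments. Its construction also uses pseudomonotonicity on a neighbourhood of $C$. For operators that are pseudomonotone only on $C$ itself, we have proved existence for $h_F$ under (4.1), but not in general.
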